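# Faithfulness without a Horizon: Optimal Guarantees for Graph-Aware Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Faithfulness-aware rejection sampling fine-tuning (RFT) predicts each reasoning step from its full history and, with weight $\alpha$, from its semantic support. Liu, Zhang and Lei proved that the resulting unfaithful dependence is at most $D_*+\alpha T(\log M)^2/2$. Here $D_*$ is the best value among exact fits to the data, $T$ bounds the response length, and $M$ bounds a likelihood ratio. We replace this bound by $\kappa_\alpha D_*$, which does not involve $T$. The factor $\kappa_\alpha$ is explicit, is at most $1+\alpha(2+\log M)$ for small $\alpha$, and is optimal for every $\alpha$ and $M$. We also determine the exact worst case at each finite horizon, and the optimal constants relating the objective to direct regularization. We then drop the exact-fit assumption and allow graphs extracted after generation. Finally, we prove a finite-sample bound on capped dependence in the model's own responses. For finite classes containing an exact fit, its rate is minimax optimal.

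## 1 Introduction

A chain of thought (CoT) presents some steps as the grounds for others, but a language model may rely on steps that it does not present in this way. Liu, Zhang and Lei (2026) measure such reliance by $D_1^\tau$, the summed KL divergence between next-token predictions under the full history and under the semantic support. Since $D_1^\tau$ is expensive to optimize, they train with

$$
\theta_\alpha\in\arg\max_{\theta\in\Theta}\ \mathbb E_{(q,\tau)\sim p}\log\!\big(p_\theta^F(\tau\mid q)^{1-\alpha}\,p_\theta^H(\tau\mid q)^{\alpha}\big),\qquad 0<\alpha<1. \tag{1}
$$

Here $p$ is the law of the retained prompts and responses, and $F$ and $H$ denote the full and semantic views.

Their Theorem 1 assumes responses of at most $T$ tokens, token likelihood ratios in $[1/M,M]$, and a model that fits $p$ exactly. It makes two assertions. First, at $\theta_\alpha$, objective (1) equals the $D_1^\tau$-regularized log-likelihood up to a remainder $R_\alpha=O(\alpha^{3/2})$. Second, with $L=\log M$,

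$$
\mathbb E_p D_1^\tau(\theta_\alpha)\le D_*+\alpha TL^2/2. \tag{2}
$$

Two gaps remain. The first is quantitative. With their settings $\alpha=10^{-3}$ and $T=2048$, and an illustrative $L=10$, the slack in (2) exceeds 100 nats however small $D_*$ is. We show that the excess is below $0.56\%$ of $D_*$. The second concerns scope. In practice the fit is imperfect, the graph is extracted from a finished response, the sample is finite, and the model is evaluated on its own outputs.

This paper contributes the following.

- We sharpen both assertions to horizon-free bounds with optimal constants, using only one side of the ratio assumption (Theorems 1 and 2).
- We find the exact horizon-free worst case without an exact fit, and quantify the cost of extracting graphs after generation (Theorem 3).
- We prove a finite-sample guarantee on the model's own responses, with a matching lower bound (Theorem 4).

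**Table 1.** Comparison of guarantees. The constant $V$ lies between $\max\{2,L\}$ and $2+L$.

| | Liu, Zhang and Lei | This paper |
|---|---|---|
| Excess over $D_*$ | $\alpha TL^2/2$ | $(\kappa_\alpha-1)D_*\sim\alpha VD_*/2$ |
| Bound on the remainder | $2TL^{3/2}\alpha^{3/2}$ | $\sim\sqrt{V/2}\,D_*\alpha^{3/2}$ |
| Ratio assumption | two-sided | one-sided |
| Imperfect fit, graph leakage | | ✓ |
| Finite samples, own responses | | ✓ |
| Matching lower bounds | | ✓ |

## 2 Related Work

The closest result is the theorem just described, and we know of no later improvement to it. Jia, Benton and Easley (2026) also measure faithfulness by KL divergences between masked and unmasked predictions. Jiang et al. (2026) train on full and masked contexts and bound the Jensen–Shannon divergence between the two predictions by the raw loss. That loss includes the entropy of the data, so their bound need not vanish at a perfect fit. Leakage of labels through selected inputs is known in feature attribution (Jethani et al., 2023). Section 5 quantifies its analogue for reasoning graphs.

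Our tools come from information theory and statistics. The number $\kappa_\alpha$ is the constant in the comparison of KL and Hellinger divergences by Sason and Verdú (2016). Theorem 1(c) can also be obtained by combining that comparison with the variational formula for Rényi divergence (see van Erven and Harremoës, 2014). Lemma 1 adapts the argument of Bennett (1962). Binary and rare-event extremizers are standard for divergence inequalities (Harremoës and Vajda, 2011; Sason and Verdú, 2016).

The finite-sample proof uses the exponential-moment method of Zhang (2006), and its lower bound adapts the hypercube construction from classification (Devroye and Lugosi, 1995). Horizon dependence in ordinary likelihood training is studied by Foster et al. (2024), by Xu et al. (2026), and by Chen et al. (2025), who also use capped sums of conditional divergences. Those works compare a model with the data, whereas we compare two views of one model.

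## 3 A Common Framework for Fit and Faithfulness

### 3.1 Notation and Graph Leakage

**Notation.** A response $\tau$ is a sequence of tokens $x_t$ from a finite vocabulary. Its full context at position $t$ is $s_t=(q,x_{<t})$. Its restricted context $\tilde s_t$ consists of $q$, the semantic parents of the current step, and the part of that step already written. Contexts include fixed step headers. Step boundaries and termination are determined by the prefix. Put

$$
f_t=p_\theta(\cdot\mid s_t),\qquad h_t=p_\theta(\cdot\mid\tilde s_t),\qquad D_1^\tau=\sum_t\mathrm{KL}(f_t\|h_t),
$$

so that $p_\theta^F=\prod_tf_t(x_t)$ and $p_\theta^H=\prod_th_t(x_t)$.

Responses have finite expected length under $p$, and every model terminates almost surely. Throughout, we assume that for some $M>1$,

$$
f_t\le Mh_t\qquad\text{for every model, response and position.} \tag{3}
$$

The semantic graph is a given function of $(q,\tau)$.

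**Definition 1 (Predictable graphs and leakage).** The graph is *predictable* if $\tilde s_t$ is a function of $s_t$. In general, its *leakage* is $\Lambda=\sum_t I_p(x_t;\tilde s_t\mid s_t)$.

The proof of Liu, Zhang and Lei implicitly uses predictability, since it averages over the next token with the restricted context held fixed.

More generally, suppose the annotator reads the response and then selects a rule $G$ from $\Gamma$ predictable rules. Data processing and the chain rule give $\Lambda\le I_p(\tau;G\mid q)\le\log\Gamma$. With at most $n$ reasoning steps, one can always take $\Gamma=2^{n(n+1)/2}$, whatever the number of tokens.

### 3.2 Fit, Surrogate and Dependence

Let $u_t$ be the law of $x_t$ given $(s_t,\tilde s_t)$ under $p$. Define

$$
\mathcal E(\theta)=\mathbb E_p\sum_t\mathrm{KL}(u_t\|f_t),\qquad
S(\theta)=\mathbb E_p\log\frac{p_\theta^F}{p_\theta^H},\qquad
\mathcal D(\theta)=\mathbb E_pD_1^\tau .
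$$

By the chain rule, $\mathcal E=\Lambda+\mathbb E_q\mathrm{KL}(p\|p_\theta^F)$. Hence standard RFT minimizes $\mathcal E$, while objective (1) and direct regularization minimize, respectively,

$$
J_\alpha=\mathcal E+\alpha S,\qquad J_\alpha^\star=\mathcal E+\alpha\mathcal D .
$$

The remainder from Section 1 is $R_\alpha=\alpha(\mathcal D-S)(\theta_\alpha)$. Parameters with $\mathcal E=\infty$ have objective $-\infty$ and are omitted from population statements. For the others, (3) makes $S$ and $\mathcal D$ finite.

Assume that $\varepsilon=\min_\theta\mathcal E(\theta)$ is finite and attained, and set

$$
D_*=\inf\{\mathcal D(\theta):\mathcal E(\theta)=\varepsilon\}.
$$

An exact fit with a predictable graph gives $\varepsilon=0$. Our constants are built from $\psi(x)=e^x-1-x$:

$$
c(\lambda)=\frac{\psi(\lambda L)}{\psi(-L)},\qquad V=\frac{L^2}{\psi(-L)},\qquad \kappa_\beta=\frac{\beta}{\beta-c(-\beta)}\quad(0<\beta<1).
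$$

## 4 Does the Guarantee Depend on Response Length?

It does not. When $\varepsilon=0$, Theorem 1 in Appendix A.2 gives

$$
\mathcal D(\theta_\alpha)\le\kappa_\alpha D_*,\qquad |R_\alpha|\le(1+o(1))\sqrt{V/2}\;D_*\,\alpha^{3/2},
$$

where $o(1)\to0$ as $\alpha V\to0$. The theorem also compares $J_\alpha$ and $J_\alpha^\star$ at every parameter, for any $\varepsilon$. As a consequence, $\theta_\alpha$ minimizes the directly regularized objective to within a factor $1+(1+o(1))\sqrt{2\alpha V}$.

For short responses or large $\alpha$, a length bound can still help. Theorem 1(d) gives the exact worst case for each $(\alpha,M,T,D_*)$, and this value never exceeds (2).

Theorem 2 in Appendix A.3 shows that all these constants are optimal. In particular, some ratio assumption is needed, since $\kappa_\alpha\to\infty$ as $M\to\infty$. On each fixed instance the remainder is $o(\alpha^{3/2})$, but no larger exponent holds in general.

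## 5 What Do Imperfect Fit and Graph Leakage Cost?

Both enter through the single number $\varepsilon=\Lambda+\min_\theta\mathbb E_q\mathrm{KL}(p\|p_\theta^F)$. Theorem 3 in Appendix A.4 gives the exact horizon-free worst case. For $\alpha V\le1$, it implies

$$
\mathcal D(\theta_\alpha)\le(1+\alpha V)D_*+7\sqrt{VD_*\varepsilon}+4V\varepsilon. \tag{4}
$$

Leakage alone can force the last two terms, up to constant factors, even when every model fits the data exactly. Thus neither of the original assertions extends unchanged to graphs extracted from finished responses, however small $\alpha$ is.

## 6 From Retained Samples to Generated Responses

Let $\hat\theta$ maximize the empirical version of (1) on $N$ independent samples from $p$. For finite $\Theta$ with $|\Theta|\ge2$, put $\Delta=\log|\Theta|/N$. We evaluate a model on its own responses, with a cap $K>0$:

$$
\mathcal D_K^{\rm on}(\theta)=\mathbb E_{q\sim p,\ \tau\sim p_\theta^F}\min\{D_1^\tau,K\}.
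$$

Suppose the graph is predictable, $\varepsilon=0$, $K\ge V$, and $D_*\le d$. Theorem 4 in Appendix A.5 shows that a suitable $\alpha$ gives

$$
\mathbb E\,\mathcal D_K^{\rm on}(\hat\theta)\le D_*+4\sqrt{Kd\Delta}+6K\Delta. \tag{5}
$$

No rule for selecting a model from $\Theta$ has a better worst-case rate, even if it computes $D_1^\tau$ exactly. The lower bound grows with $K$, so the cap is necessary for a horizon-free statement.

The bound also applies to the normalized score $\operatorname{Unfaith}=D_1^\tau/D^\tau$ of Liu, Zhang and Lei, where $D^\tau\ge D_1^\tau$ is the total dependence. Splitting on the event $D^\tau<K$ gives, under the model's own law,

$$
\mathbb E\operatorname{Unfaith}\le \mathcal D_K^{\rm on}/K+\Pr(D^\tau<K).
$$

## 7 Conclusion and Discussion

We determined the worst-case population behavior of faithfulness-aware RFT, with and without an exact fit, and its minimax rate for finite classes. Response length can be removed from the population guarantee. The likelihood ratio, the fitting error and graph leakage cannot.

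The results concern exact maximizers and sampling at temperature one. They do not analyze gradient training or greedy decoding. They also control the normalized score only through its numerator, since objective (1) does not train the history-free view that enters its denominator.

## Appendix A. Proofs

### A.1 The Basic Inequality

The function $c$ is strictly convex, with $c(0)=0$ and $c(-1)=1$. Hence $c(-\beta)<\beta$, and $\kappa_\beta$ is well defined.

For $x\ge0$ we have $x^2/(2+x)\le\psi(-x)\le\min\{x,x^2/2\}$. This gives $\max\{2,L\}\le V\le2+L$ and $\beta V/(2+\beta V)\le c(-\beta)/\beta\le\beta V/2$. Therefore

$$
\kappa_\beta\ge1+\frac{\beta V}2\ \text{ always},\qquad \kappa_\beta\le\frac1{1-\beta V/2}\le1+\beta V\ \text{ if }\beta V\le1. \tag{6}
$$

We use the following fact twice.

**Fact.** Let $\chi$ be $C^2$ on an interval with right endpoint $x_1$. Suppose $\chi(x_0)=\chi'(x_0)=\chi(x_1)=0$ for some $x_0<x_1$, and $\chi''$ is a positive function times a nondecreasing function. Then $\chi\le0$.

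Indeed, Rolle's theorem gives $\xi\in(x_0,x_1)$ with $\chi''(\xi)=0$. To the left of $\xi$, $\chi$ is concave with maximum $\chi(x_0)=0$. On $[\xi,x_1]$, it is convex with nonpositive endpoint values.

**Lemma 1.** For every $\theta$ and every $\lambda\ge-1$,

$$
\lambda(S-\mathcal D)\le\mathcal E+c(\lambda)\mathcal D. \tag{7}
$$

For $0<\beta<1$, with $Z_{t,\beta}=\sum_vf_t(v)^{1-\beta}h_t(v)^\beta$,

$$
\mathcal D\le\kappa_\beta\Big(S+\frac{\mathcal E}{\beta}\Big),\qquad -\log Z_{t,\beta}\ge\frac{\beta}{\kappa_\beta}\mathrm{KL}(f_t\|h_t). \tag{8}
$$

*Proof.* The function $\chi(z)=\psi(\lambda z)-c(\lambda)\psi(-z)$ satisfies $\chi(0)=\chi'(0)=\chi(L)=0$ and

$$
\chi''(z)=e^{-z}\big(\lambda^2e^{(1+\lambda)z}-c(\lambda)\big).
$$

By the Fact, $\psi(\lambda z)\le c(\lambda)\psi(-z)$ for all $z\le L$.

Let $\ell(a,b)=a\log(a/b)-a+b\ge0$. Summing $\ell$ over the vocabulary gives the KL divergence. Fix a position and a token with probabilities $u,f,h$ under $u_t,f_t,h_t$. If $f>0$, put $z=\log(f/h)\le L$, so that $\ell(f,h)=f\psi(-z)$. Young's inequality $uy\le u\log(u/f)-u+fe^y$, at $y=\lambda z$, gives

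$$
\lambda(u-f)z\le\ell(u,f)+f\psi(\lambda z)\le\ell(u,f)+c(\lambda)\ell(f,h).
$$

If $f=0$, then $u=0$ because $\mathcal E<\infty$, and the token contributes nothing to $S-\mathcal D$. Summing over tokens and positions and taking expectations proves (7).

Taking $\lambda=-\beta$ gives the first part of (8). For the second, apply the same inequality at one position to the distribution $u=f_t^{1-\beta}h_t^\beta/Z_{t,\beta}$. It satisfies $\mathrm{KL}(u\|f_t)+\beta\,\mathbb E_u\log(f_t/h_t)=-\log Z_{t,\beta}$. ∎

### A.2 Formal Statement and Proof for the Population Guarantee

Let $\lambda_+>0$ and $\lambda_-\in(\alpha,1)$ solve $c(\lambda_+)=c(-\lambda_-)=\alpha$. Since $\psi(x)\sim x^2/2$ at zero, $\lambda_\pm\sim\sqrt{2\alpha/V}$ as $\alpha V\to0$. For $0\le w\le w_0:=1/(M+1)$, put

$$
g(w)=\mathrm{KL}\big(\mathrm{Ber}(Mw)\,\|\,\mathrm{Ber}(w)\big),\qquad
r(w)=-\frac1\alpha\log\!\big(M^{1-\alpha}w+(1-Mw)^{1-\alpha}(1-w)^\alpha\big).
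$$

**Theorem 1.**

(a) At every $\theta$,
$$
(1-\alpha/\lambda_-)J_\alpha^\star\le J_\alpha\le(1+\alpha/\lambda_+)J_\alpha^\star .
$$
Consequently $J_\alpha^\star(\theta_\alpha)\le\frac{1+\alpha/\lambda_+}{1-\alpha/\lambda_-}\inf_\theta J_\alpha^\star(\theta)$.

For the remaining parts, assume $\varepsilon=0$.

(b) The remainder satisfies
$$
-\frac{\alpha^2D_*}{\lambda_++\alpha}\le R_\alpha\le\frac{\alpha^2D_*}{\lambda_--\alpha}.
$$
On each fixed instance, $R_\alpha=o(\alpha^{3/2})$ as $\alpha\downarrow0$.

(c) $\mathcal D(\theta_\alpha)\le\kappa_\alpha D_*$.

(d) Suppose also that $h_t\le Mf_t$, and that each model has $f_t\ne h_t$ at no more than $T$ positions of any response. Let $w$ be the smallest solution of $r(w)=D_*/T$ in $[0,w_0]$, or $w_0$ if there is none. Then
$$
\mathcal D(\theta_\alpha)\le Tg(w)\le D_*+\alpha TL^2/2.
$$

*Proof.* (a) By (7) at $\lambda_+$ and $-\lambda_-$,

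$$
\lambda_+(S-\mathcal D)\le J_\alpha^\star,\qquad \lambda_-(\mathcal D-S)\le J_\alpha^\star .
$$

Substitute these into $J_\alpha=J_\alpha^\star+\alpha(S-\mathcal D)$. The consequence follows because $\theta_\alpha$ minimizes $J_\alpha$.

(c) If $\mathcal E(\theta)=0$, then $u_t=f_t$ and $S(\theta)=\mathcal D(\theta)$. Optimality therefore gives $J_\alpha(\theta_\alpha)\le\alpha D_*$. Apply (8) with $\beta=\alpha$.

(b) The inequalities in the proof of (a) can be rewritten as $(\lambda_++\alpha)(S-\mathcal D)\le J_\alpha$ and $(\lambda_--\alpha)(\mathcal D-S)\le J_\alpha$. Together with $J_\alpha(\theta_\alpha)\le\alpha D_*$, they give the two bounds.

Now fix the instance. The function $\Phi(\alpha)=\inf_\theta(S+\mathcal E/\alpha)$ is nonincreasing and takes values in $[0,D_*]$, so it converges as $\alpha\downarrow0$. Evaluating at $\theta_\alpha$ gives

$$
\mathcal E(\theta_\alpha)/(2\alpha)\le\Phi(\alpha)-\Phi(2\alpha)\to0 .
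$$

For any $a>0$, inequality (7) at $\lambda=\pm a\sqrt\alpha$ and part (c) then give $\limsup|R_\alpha|/\alpha^{3/2}\le aVD_*/2$. Let $a\downarrow0$.

(d) Work at $\theta_\alpha$. By Jensen's inequality,

$$
0\le-\log Z_{t,\alpha}\le(1-\alpha)\mathrm{KL}(u_t\|f_t)+\alpha\,\mathrm{KL}(u_t\|h_t).
$$

The expected sum of the right side is $J_\alpha\le\alpha D_*$.

Draw a response from $p$, list its positions with $f_t\ne h_t$, and pad the list to length $T$. Pick an entry uniformly. Set $X=1$ on padding, and otherwise set $X=f_t(v)/h_t(v)$ with $v\sim h_t$. Then $X\in[1/M,M]$, and

$$
\mathbb EX=1,\qquad \mathbb E X\log X=\mathcal D/T,\qquad \mathbb EX^{1-\alpha}\ge e^{-\alpha D_*/T},
$$

the last by Jensen's inequality again. Bounding $x\log x$ by its chord on $[1/M,M]$ gives $\mathcal D/T\le g(w_0)$. This settles the case with no solution.

Otherwise, let $X_w$ equal $M$ with probability $w$ and $m=(1-Mw)/(1-w)$ with probability $1-w$. Then

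$$
\mathbb EX_w=1,\qquad \mathbb EX_w\log X_w=g(w),\qquad \mathbb EX_w^{1-\alpha}=e^{-\alpha D_*/T}.
$$

Let $\chi(x)=x\log x+\gamma x^{1-\alpha}-a-bx$, so that $\chi''(x)=x^{-1}\big(1-\gamma\alpha(1-\alpha)x^{-\alpha}\big)$. Choose $\gamma>0$ with $\int_m^M(M-x)\chi''(x)\,dx=0$, and choose $a,b$ with $\chi(m)=\chi'(m)=0$. Taylor's formula gives $\chi(M)=0$, so $\chi\le0$ on $(0,M]$ by the Fact. Thus

$$
0\ge\mathbb E\chi(X)-\mathbb E\chi(X_w)=\frac{\mathcal D}{T}-g(w)+\gamma\big(\mathbb EX^{1-\alpha}-\mathbb EX_w^{1-\alpha}\big)\ge\frac{\mathcal D}{T}-g(w).
$$

Finally, the log-likelihood ratio of $\mathrm{Ber}(Mw)$ to $\mathrm{Ber}(w)$ lies in $[-L,L]$. Hoeffding's lemma gives $g(w)\le r(w)+\alpha L^2/2$, and $r(w)\le D_*/T$ in both cases. ∎

### A.3 Formal Statement and Proof for Optimality

**Theorem 2.** Fix $M>1$. The following hold even with predictable graphs and the two-sided ratio bound.

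(a) For every $\alpha$, no constant in Theorem 1(a)–(c) can be improved.

(b) For every $\alpha$, $T$ and $D_*\in(0,Tg(w_0)]$, some instance has a maximizer attaining the bound $Tg(w)$ of Theorem 1(d).

(c) For every integer $j\ge1$, some fixed instance has $R_\alpha\asymp\alpha^{3/2+1/(4j-2)}$ as $\alpha\downarrow0$.

*Proof.* Use one prompt. Step 1 is a uniform token, step 2 has $n$ i.i.d. tokens and empty support, and the answer is a uniform token supported by step 2. All models predict the uniform tokens correctly in both views. In step 2, the full and restricted contexts are different inputs, so their predictions can be chosen separately.

Each token of step 2 consists of independent bits, one per model. On bits other than its own, a model uses the true law in both views. Its values of $\mathcal E,S,\mathcal D$ therefore depend only on its own bit. We use two kinds of bit.

- An *exact bit of value $d$* has $p=f=\mathrm{Ber}(1-w_0)$ and $h=\mathrm{Ber}(b)$, with $b\in[w_0,1-w_0]$. By continuity, any $d\in[0,ng(w_0)]$ can be realized, with $\mathcal E=0$ and $S=\mathcal D=d$.
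- A *rare bit $(\mu,\lambda)$*, with $\mu>0$, has $p=\mathrm{Ber}(\mu M^\lambda/n)$, $f=\mathrm{Ber}(\mu/n)$ and $h=\mathrm{Ber}(\mu/(Mn))$.

Exact bits satisfy the two-sided ratio bound, and rare bits do so for large $n$. Since $n\,\mathrm{KL}(\mathrm{Ber}(a/n)\|\mathrm{Ber}(b/n))\to\ell(a,b)$, a rare bit has limits

$$
\mathcal E\to\mu\,\ell(M^\lambda,1),\qquad \mathcal D\to\mu\,\psi(-L),\qquad S-\mathcal D\to\mu L(M^\lambda-1). \tag{9}
$$

These limits give equality in (7) at the same $\lambda$.

(a) Rare bits with $\lambda=\lambda_+$ and $\lambda=-\lambda_-$ attain the two sides of Theorem 1(a) in the limit. Using both, with the second having slightly smaller $J_\alpha$, approaches the approximation ratio.

For the other bounds, give $\theta_0$ an exact bit of value $d>0$. Give $\theta_1$ a rare bit with $\lambda\in\{\lambda_+,-\lambda_-,-\alpha\}$. By (8), its limiting $J_\alpha$ is a positive multiple of $\mu$, so we can make it just below $\alpha d$. For large $n$, $D_*=d$ and $\theta_1$ is the unique maximizer. Equality in (7) shows that the three choices of $\lambda$ approach the two bounds of Theorem 1(b) and the bound of Theorem 1(c).

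(b) Take $n=T$, and give $\theta_0$ an exact bit of value $D_*$. Give $\theta_1$ a bit with $f=\mathrm{Ber}(Mw)$, $h=\mathrm{Ber}(w)$ and $p\propto f^{1-\alpha}h^\alpha$. Then $\theta_1$ is not an exact fit, $J_\alpha(\theta_1)=\alpha Tr(w)\le\alpha D_*$, and $\mathcal D(\theta_1)=Tg(w)$.

(c) Let step 2 be a single fair bit shared by all models. For $\theta\in[0,\delta]$, put $f=\mathrm{Ber}(1/2+\theta^j)$ and $h=\mathrm{Ber}(1/2-2\delta+\theta)$, with $\delta>0$ small enough for the ratio bound. The derivatives of $\mathrm{KL}(p\|f)$ and $-\mathrm{KL}(p\|h)$ are comparable to $\theta^{2j-1}$ and $1$, respectively. For small $\alpha$, the minimizer of $J_\alpha=(1-\alpha)\mathrm{KL}(p\|f)+\alpha\,\mathrm{KL}(p\|h)$ is therefore interior, with $\theta_\alpha\asymp\alpha^{1/(2j-1)}$. Finally, $\mathcal D-S=\sum_v(f-p)\log(f/h)\asymp\theta^j$. ∎

### A.4 Formal Statement and Proof for Imperfect Fit and Leakage

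Define

$$
U(\varepsilon,d)=\inf_{\alpha\le\beta<1,\ \lambda>0}\ \kappa_\beta\Big(d+\frac\varepsilon\beta+\frac{\varepsilon+c(\lambda)d}{\lambda}\Big).
$$

**Theorem 3.**

(a) $\mathcal D(\theta_\alpha)\le U(\varepsilon,D_*)$. If $\alpha V\le1$, then (4) holds.

(b) For all $\varepsilon_0,d>0$, there is a sequence of instances with predictable graphs such that $(\varepsilon,D_*)\to(\varepsilon_0,d)$ and $\liminf\mathcal D(\theta_\alpha)\ge U(\varepsilon_0,d)$.

(c) For all $\Lambda_0,d>0$, there is a sequence of instances in which every model has $p_\theta^F=p$, with $D_*=d$ and $\Lambda\to\Lambda_0$, such that for every $\alpha$,
$$
\liminf\mathcal D(\theta_\alpha)\ge d+\sqrt{2Vd\Lambda_0}+V\Lambda_0/2.
$$
On each of these instances, $R_\alpha$ is a positive constant times $\alpha$.

*Proof.* (a) Take any $\theta_0$ with $\mathcal E(\theta_0)=\varepsilon$. Since $\mathcal E(\theta_\alpha)\ge\varepsilon$ and $\beta\ge\alpha$, optimality gives

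$$
S(\theta_\alpha)+\frac{\mathcal E(\theta_\alpha)-\varepsilon}{\beta}\le S(\theta_\alpha)+\frac{\mathcal E(\theta_\alpha)-\varepsilon}{\alpha}\le S(\theta_0).
$$

By (8), $\mathcal D(\theta_\alpha)\le\kappa_\beta(S(\theta_0)+\varepsilon/\beta)$. Bound $S(\theta_0)$ by (7), and take infima over $\theta_0,\beta,\lambda$.

For (4), the case $\varepsilon=0$ follows from Theorem 1(c) and (6). Otherwise take $\lambda=\min\{1/V,\sqrt{\varepsilon/(VD_*)}\}$ and $\beta=\max\{\alpha,\lambda\}$. Then $\lambda L\le1$, so $c(\lambda)\le V\lambda^2$. Also $\kappa_\beta\le1+\beta V\le2$. Hence

$$
U(\varepsilon,D_*)\le(1+\alpha V)D_*+3\lambda VD_*+4\varepsilon/\lambda .
$$

Now use $\lambda VD_*\le\sqrt{VD_*\varepsilon}$ and $\varepsilon/\lambda\le V\varepsilon+\sqrt{VD_*\varepsilon}$.

(b) We work with the limits (9). Give $\theta_0$ the rare bit $(\mu_0,\lambda_0)$, with $\lambda_0>0$, for which $\mathcal D=d$ and $\mathcal E=\varepsilon_0$. Its value of $S$ is

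$$
b=d+(\varepsilon_0+c(\lambda_0)d)/\lambda_0 .
$$

A rare bit $(\mu,-\beta)$ has $\mathcal D=\kappa_\beta(S+\mathcal E/\beta)$ and

$$
\frac S{\mathcal E}=\rho(\beta):=\frac{LM^{-\beta}-1+1/M}{\ell(M^{-\beta},1)}.
$$

The numerator decreases and the denominator increases in $\beta$, with $\rho(0+)=\infty$ and $\rho(1)=-1$. So there is a unique $\beta_0\in(0,1)$ with $\rho(\beta_0)=b/\varepsilon_0$, and $\rho<b/\varepsilon_0$ on $(\beta_0,1)$.

Let $\beta_*=\max\{\alpha,\beta_0\}$. Give $\theta_1$ a rare bit $(\mu,-\beta)$ with $\beta$ slightly above $\beta_*$. Choose $\mu$ so that $J_\alpha(\theta_1)=\mathcal E(\theta_1)(1+\alpha\rho(\beta))$ is just below $\varepsilon_0+\alpha b$. If the gap is small enough, then $\mathcal E(\theta_1)>\varepsilon_0$. For large $n$, standard RFT therefore selects $\theta_0$, while (1) selects $\theta_1$.

Let the gap vanish and $\beta\downarrow\beta_*$. Then $S+\mathcal E/\beta\to b+\varepsilon_0/\beta_*$ at $\theta_1$. If $\beta_*=\alpha$, this follows from the choice of $J_\alpha$. If $\beta_*=\beta_0$, it follows from $(\mathcal E,S)\to(\varepsilon_0,b)$. Along a diagonal sequence,

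$$
\mathcal D(\theta_1)\to\kappa_{\beta_*}(b+\varepsilon_0/\beta_*)\ge U(\varepsilon_0,d).
$$

(c) After step 1, use $n^2$ independent one-token steps with two bits each. The first bit is $\mathrm{Ber}(\mu/n)$. Each step also has a hidden flag, set with probability $1/n$. Given that the flag is set, the first bit is $\mathrm{Ber}(\mu M^{-\beta}/n)$. The second bit is $\mathrm{Ber}(1-w_0)$, independently of both. The answer lists the flags.

The annotator gives flagged steps empty support, and gives all other vertices the full history. Both models fit $p$ exactly in the full view. On flagged steps, $\theta_1$ changes its restricted prediction of the first bit to $\mathrm{Ber}(\mu/(Mn))$. The model $\theta_0$ instead treats the second bit as an exact bit of value $d$.

There are $n$ flagged steps in expectation. Hence $S(\theta_0)=\mathcal D(\theta_0)=d$, and $S(\theta_1),\mathcal D(\theta_1)$ have the limits (9) with $\lambda=-\beta$. On unflagged steps the first bit has mean $\mu/n+O(n^{-2})$, so these steps contribute $n^2\,O(n^{-3})$ to $\Lambda$. Thus $\Lambda\to\mu\,\ell(M^{-\beta},1)$, and we choose $\mu$ to make this limit $\Lambda_0$.

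Let $\beta_0$ solve $\rho(\beta_0)=d/\Lambda_0$, and take $\beta$ slightly larger. For large $n$ we have $S(\theta_1)<d$. Both models have $\mathcal E=\Lambda$, so $\theta_\alpha=\theta_1$ for every $\alpha$. Along a diagonal sequence with $\beta\downarrow\beta_0$, inequality (6) gives

$$
\mathcal D(\theta_1)\to\kappa_{\beta_0}\Big(d+\frac{\Lambda_0}{\beta_0}\Big)\ge\Big(1+\frac{\beta_0V}2\Big)\Big(d+\frac{\Lambda_0}{\beta_0}\Big)\ge d+\sqrt{2Vd\Lambda_0}+\frac{V\Lambda_0}2.
$$

Eventually $\mathcal D(\theta_1)>d>S(\theta_1)$. This gives $D_*=d$ and the claim about $R_\alpha$. ∎

### A.5 Formal Statement and Proof for Finite Samples

**Theorem 4.**

(a) Suppose the annotator selects among $\Gamma$ predictable rules. For $K>0$ and $2\alpha\le\beta<1$,
$$
\mathbb E\,\mathcal D_K^{\rm on}(\hat\theta)\le(\kappa_\beta+2\alpha K)\Big(\frac{\min_\theta J_\alpha-\Lambda+\Delta}{\alpha}+\frac{\log\Gamma}{\beta}\Big).
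$$

(b) Suppose $\Gamma=1$, $\varepsilon=0$, $K\ge V$ and $D_*\le d$. Then $\alpha=\frac12\min\{1/K,\sqrt{\Delta/(Kd)}\}$ gives (5). The model also fits the data:
$$
\mathbb E\,\mathrm{Hel}^2(p,p^F_{\hat\theta})\le\frac{\alpha D_*+2\Delta}{1-\alpha},\qquad \mathrm{Hel}^2(p,p')=\mathbb E_q\sum_\tau\big(\sqrt p-\sqrt{p'}\big)^2 .
$$

(c) Let $1\le k\le N$ and $0\le d\le K/4$. There is a class of size $2^k$ with the following property. For every selection rule $\tilde\theta\in\Theta$, some $p$ with $\Gamma=1$, $\varepsilon=0$ and $D_*=d$ has
$$
\mathbb E\,\mathcal D_K^{\rm on}(\tilde\theta)\ge D_*+\tfrac16\sqrt{Kd\Delta}+\tfrac1{32}K\Delta .
$$

*Proof.* Write $F=p_\theta^F$, $H=p_\theta^H$ and $W_\theta=\log(F^{1-\alpha}H^\alpha/p)$, all conditional on $q$. Then $\mathbb E_pW_\theta=\Lambda-J_\alpha(\theta)$.

For $a\in\{1/2,1\}$, put $m_a(\theta)=\mathbb E_pe^{aW_\theta}$. Parameters with $m_a=0$ are almost surely not selected. Summing over the others,

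$$
\mathbb E\sum_\theta\exp\Big(a\sum_{i=1}^NW_\theta(q_i,\tau_i)-N\log m_a(\theta)\Big)\le|\Theta|.
$$

Keep the term $\hat\theta$, apply Jensen's inequality, and use that $\hat\theta$ maximizes $\sum_iW_\theta(q_i,\tau_i)$. This yields

$$
\mathbb E[-\log m_a(\hat\theta)]\le a\big(\min_\theta J_\alpha-\Lambda\big)+\Delta. \tag{10}
$$

(a) Fix $\theta$. On responses with $F>0$, define

$$
Q(\tau\mid q)=\prod_t f_t(x_t)^{1-\beta}h_t(x_t)^\beta/Z_{t,\beta}.
$$

For each fixed predictable rule, the factors are conditional probabilities given the prefix. Responses assigned to that rule therefore have total $Q$-mass at most one. Hence $\sum_\tau Q\le\Gamma$.

By (8), $F^{1-\beta}H^\beta\le Qe^{-\beta D_1^\tau/\kappa_\beta}$. Put $\eta=\alpha/\beta\le1/2$ and $\gamma=\alpha/((1-\eta)\kappa_\beta)$. Then

$$
F^{1-\alpha}H^\alpha=F^{1-\eta}(F^{1-\beta}H^\beta)^\eta\le Q^\eta\big(Fe^{-\gamma D_1^\tau}\big)^{1-\eta}.
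$$

Hölder's inequality gives $m_1(\theta)\le\Gamma^\eta\big(\mathbb E_{q,\,\tau\sim F}\,e^{-\gamma D_1^\tau}\big)^{1-\eta}$. Using $-\log y\ge1-y$ and $1-e^{-\gamma x}\ge\gamma\min\{x,K\}/(1+\gamma K)$ for $x\ge0$, we obtain

$$
-\log m_1(\theta)\ge\frac{\alpha\,\mathcal D_K^{\rm on}(\theta)}{\kappa_\beta+2\alpha K}-\frac\alpha\beta\log\Gamma .
$$

Combine this with (10).

(b) Here $\Lambda=0$ and $\min_\theta J_\alpha\le\alpha D_*$. Take $\beta=2\alpha\le1/V$. By (6), $\kappa_\beta\le1+2\alpha K$, so the bound in (a) is at most $(1+4\alpha K)(D_*+\Delta/\alpha)$. Now $4\alpha KD_*\le2\sqrt{Kd\Delta}$ and $\Delta/\alpha\le2K\Delta+2\sqrt{Kd\Delta}$, which gives (5).

For the fit, predictability gives $\sum_\tau H\le1$. By Hölder's inequality,

$$
m_{1/2}(\theta)=\mathbb E_q\sum_\tau\big(\sqrt{pF}\big)^{1-\alpha}\big(\sqrt{pH}\big)^\alpha\le\big(1-\mathrm{Hel}^2(p,F)/2\big)^{1-\alpha}.
$$

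Apply (10) with $a=1/2$.

(c) Use prompts $(i,j)\in\{1,\dots,k\}\times\{0,1\}$ and one null prompt, and let $\Theta=\{0,1\}^k$. On every prompt, responses follow the exact-bit law of Appendix A.3, with $n\ge K/g(w_0)$. All models fit this law. Model $\theta$ uses value $K$ on the prompts $(i,\theta_i)$ and value $0$ elsewhere.

Put $a=d/K$ and $\sqrt b=\sqrt a+\sqrt{k/(8N)}$. The hypotheses give $a+b\le1$. For $\omega\in\{0,1\}^k$, let $p_\omega$ assign mass $a/k$ to $(i,\omega_i)$, mass $b/k$ to $(i,1-\omega_i)$, and the rest to the null prompt. Then

$$
\mathcal D(\theta)=\mathcal D_K^{\rm on}(\theta)=d+\frac{K(b-a)}k\,\#\{i:\theta_i\ne\omega_i\},
$$

so $D_*=d$.

If $\omega$ and $\omega'$ differ in one coordinate, their joint laws have squared Hellinger distance $2(\sqrt b-\sqrt a)^2/k=1/(4N)$. Their $N$-fold products are therefore within total variation $1/2$. For uniform $\omega$, any rule errs in each coordinate with probability at least $1/4$. Some $\omega$ thus has expected excess at least

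$$
\frac{K(b-a)}4=\sqrt{\frac{Kdk}{32N}}+\frac{Kk}{32N}.
$$

Since $k/N\ge\Delta$, the claim follows. ∎
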